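# Noisy Skylines, One Block at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Groz and Milo showed that the skyline of $n$ items in $d$ dimensions can be computed from noisy comparisons, with error probability $\delta$, either in time $O(dk^2n\log(k/\delta))$ or with $O(dkn\log(dk/\delta))$ comparisons, where $k$ is the unknown size of the skyline. We give a short proof of both bounds that assumes no earlier result on noisy computation. They follow from a single deterministic algorithm running in time $O(dkn\log(k/\delta))$. The algorithm reads its input in blocks that shrink as skyline items are found, and it never guesses $k$. Noise is handled by one lemma about a token game.

## 1. INTRODUCTION

A traveller who rates hotels by comfort and by quietness can ignore any hotel that another one beats on both counts. The hotels that remain form the *skyline*. Suppose the only source of information is former guests, who compare two hotels on one criterion and are sometimes wrong. We would like to recover the skyline from few of their answers.

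Repeating each question until it is reliable costs a factor logarithmic in the size of the input. The main theorem of Groz and Milo [8, Theorem 4] shows that this factor can be avoided when the skyline is small. Their proof combines noisy algorithms for OR, MAX and binary search, trust-preserving versions of the first two, and a doubly exponential search for the size of the skyline. Groz, Mallmann-Trenn, Mathieu and Verdugo [7] later improved the bounds. Their more direct algorithm uses tests with two separate error parameters, analyzed in expectation, and it also restarts with growing guesses for the size of the skyline.

**Contributions.** We prove the following statement from first principles. Here $n$ is the number of items, $d$ the number of criteria, $k$ the size of the skyline, and $\delta\in(0,1/2]$ the tolerance.

**THEOREM 1.** *There is a deterministic algorithm that is not given $k$ and that, with probability at least $1-\delta$, returns the skyline within time $O(dkn\log(k/\delta))$.*

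Time includes comparisons, so Theorem 1 implies both parts of [8, Theorem 4]:

- computational complexity $O(dk^2n\log(k/\delta))$;
- oracle complexity $O(dkn\log(dk/\delta))$.

The bound of Theorem 1 was obtained in [7] for the expected number of comparisons. Our contribution is the proof, which rests on one rule: *when $j$ skyline items are known, examine the next $\lceil n/(j+1)\rceil$ input items together.* Such a block is small enough that checking it against the known items costs no more than one pass over the input. It is large enough that $2k+1$ iterations suffice. The union bound therefore ranges over $O(k)$ calls rather than $n$ items. As a result we need no sorting, binary search, trust preservation, asymmetric tests, expected hitting times or restarts.

**Organization.** Section 2 fixes the model and analyzes the token game. Section 3 derives two dominance searches from the game, and Section 4 proves Theorem 1. Section 5 discusses earlier work and the origin of the ideas we use. The Appendix shows that the time bound also holds in expectation.

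## 2. TECHNICAL PRELIMINARIES

### 2.1 Model and Notations

The input is a set $S$ of $n\ge1$ items with $d$ unknown total orders $\le_1,\dots,\le_d$. As in [8], ties are allowed, but no two items tie in every dimension. We write $v\preceq w$ if $v\le_i w$ for all $i$. A set $C$ *covers* $v$ if $v\preceq w$ for some $w\in C$. For distinct items, $v<_{\rm lex}w$ means that $v<_i w$ in the first dimension $i$ where they do not tie. This is a strict total order, and $v\preceq w$ with $v\ne w$ implies $v<_{\rm lex}w$.

**DEFINITION 1.** *The skyline $\mathrm{Sky}(S)$ is the set of maximal items of $S$ for $\preceq$. Its size is denoted by $k$.*

**Noisy comparison model.** An oracle answers questions "$v\le_i w$?" in unit time. By negation it also answers "$w<_i v$?". Whatever has happened so far, its next answer is wrong with probability at most $1/3$. Independent errors are a special case. Any other constant error rate below $1/2$ reduces to this one by taking the majority of a constant number of answers.

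**Complexity measure.** A procedure has *error* $\varepsilon$ if, conditionally on everything that precedes a call, that call returns a wrong result with probability at most $\varepsilon$. We always take $\varepsilon\le1/3$. The time bounds of Lemmas 1 to 4 hold on every execution, so these procedures can be nested freely.

### 2.2 Skylines without noise

Our starting point is Clarkson's scheme [5]. It maintains a set $C$ of skyline items and looks for an item $v$ that $C$ does not cover. It then adds to $C$ a skyline item above $v$. Following [7], we choose

$$\mathrm{top}(v)=\text{the largest item of }\{w\in S\mid v\preceq w\}\text{ for }<_{\rm lex}.$$

This item belongs to the skyline, since any other item above it would lie in the same set and be lexicographically larger. If $C$ does not cover $v$, then $\mathrm{top}(v)\notin C$.

### 2.3 Computing with a token game

A *duel* is a procedure that receives two players and declares one of them the winner.

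**LEMMA 1.** *Consider $m$ players and a duel that takes time at most $\tau\ge1$. Suppose that some player $z$ wins each of its duels with probability at least $2/3$, conditionally on the past. Then $z$ can be found with error $\varepsilon$ in time $O(m\tau\log\frac1\varepsilon)$.*

Nothing is assumed about duels that do not involve $z$.

**Algorithm 1: Token game**

```
1  give each player a balance of L = ⌈10 ln(1/ε)⌉ tokens
2  while at least two players have a positive balance
3      let two of them duel: the winner gains 2, the loser loses 3
4  return the player whose balance is positive
```

PROOF. We run Algorithm 1, keeping the players with positive balance on a stack. The winner of a duel stays positive, so exactly one player is left at the end. The sum of the balances starts at $mL$ and drops by one with each duel. No balance falls below $-2$. Hence there are at most $m(L+2)$ duels.

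Let $x$ be the balance of $z$. A duel without $z$ leaves $0.9^x$ unchanged. A duel with $z$ multiplies it by a factor whose conditional expectation is at most

$$\tfrac23\cdot0.9^{2}+\tfrac13\cdot0.9^{-3}<0.54+0.46=1.$$

The number of duels is bounded, so by induction $\mathbb E[0.9^x]\le0.9^L$ at the end of the game. If $z$ is not returned, then $x\le0$ and $0.9^x\ge1$. By Markov's inequality, this has probability at most $0.9^L\le e^{-L/10}\le\varepsilon$. □

**LEMMA 2.** *Suppose that each of the statements $\varphi_1,\dots,\varphi_m$ can be tested with error $1/3$ in time $\tau\ge1$. Then we can find the first true statement, or report that there is none, with error $\varepsilon$ in time $O((m+1)\tau\log\frac1\varepsilon)$.*

PROOF. Take players $1,\dots,m+1$, where $m+1$ stands for "none". In a duel between $i<j$, test $\varphi_i$, and let $i$ win exactly when the test says true. Let $z$ be the right answer. Against a larger player, the statement tested is $\varphi_z$, which is true. Against a smaller player $i$, it is $\varphi_i$, which is false. So $z$ wins whenever the test is right, and Lemma 1 applies. □

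## 3. DOMINANCE SEARCH PROBLEMS

Each of the two steps of Clarkson's scheme can now be carried out under noise.

**LEMMA 3.** *Let $B$ be a nonempty list of items and let $C\subseteq S$. There is a procedure $\mathrm{Uncovered}(B,C,\varepsilon)$ that returns the first item of $B$ not covered by $C$, or "none" if $C$ covers them all. It has error $\varepsilon$ and takes time $O(d\,|B|\,(|C|+1)\log\frac1\varepsilon)$.*

PROOF. Apply Lemma 2 three times.

1. Searching for a dimension $i$ with $w<_i v$ decides whether $v\preceq w$, with error $1/3$ in time $O(d)$.
2. Searching for an item $w\in C$ with $v\preceq w$ then decides whether $C$ covers $v$, with error $1/3$ in time $O(d(|C|+1))$.
3. Searching for an uncovered $v\in B$, with error $\varepsilon$, gives the result. □

**LEMMA 4.** *There is a procedure $\mathrm{Top}(v,\varepsilon)$ that returns $\mathrm{top}(v)$ with error $\varepsilon$ in time $O(dn\log\frac1\varepsilon)$.*

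PROOF. The players are the items of $S$. In a duel between $a$ and $b$, use Lemma 2 with error $1/3$ to find the first true statement in the list

$$a<_1v,\ \ b<_1v,\ \dots,\ a<_dv,\ \ b<_dv,\qquad a<_1b,\ \ b<_1a,\ \dots,\ a<_db,\ \ b<_da.$$

The player on the left of that statement loses. If the answer is "none", let $a$ lose. A duel takes time $O(d)$.

Consider a duel between $z=\mathrm{top}(v)$ and another item $y$. No statement $z<_iv$ is true. If $v\not\preceq y$, the first true statement therefore has the form $y<_iv$. If $v\preceq y$, the first $2d$ statements are false and $y<_{\rm lex}z$, so the first true statement has the form $y<_iz$. In both cases $z$ wins with probability at least $2/3$, and Lemma 1 applies. □

## 4. COMPUTING THE SKYLINE

Algorithm 2 keeps the set $C$ of skyline items found so far and a list $Q$ of items that remain to be examined.

**Algorithm 2: Block skyline$(S,\delta)$**

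```
1  C ← ∅;  Q ← S;  t ← 0
2  while Q is not empty
3      t ← t + 1;  ε_t ← δ/(4t²)
4      B ← the first ⌈n/(|C|+1)⌉ items of Q (all of Q if it has fewer)
5      v ← Uncovered(B, C, ε_t)
6      if v = none, remove B from Q
7      else add Top(v, ε_t) to C and remove v from Q
8  return C
```

PROOF OF THEOREM 1. Each iteration shortens $Q$, so the algorithm always stops. Iteration $t$ makes at most two calls, each with error $\varepsilon_t$. The probability that some call in line 5 or 7 returns a wrong result is thus at most

$$\sum_{t\ge1}\frac{2\delta}{4t^2}<\delta .$$

Assume from now on that none does.

*Correctness.* Line 7 adds only skyline items to $C$, and an item leaves $Q$ only when $C$ covers it. At the end, therefore, $C\subseteq\mathrm{Sky}(S)$ and $C$ covers every item. A skyline item is covered only by sets that contain it. Hence $C=\mathrm{Sky}(S)$.

*Number of iterations.* Each execution of line 7 adds a new skyline item, so there are at most $k$ of them. Since $|C|\le k$, each execution of line 6 that does not empty $Q$ removes at least $n/(k+1)$ items. Together these executions remove fewer than $n$ items, so there are at most $k$ of them as well. Counting the last iteration, there are at most $2k+1$ iterations.

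*Cost.* Line 4 guarantees that

$$|B|\,(|C|+1)\le n+|C|\le 2n.$$

By Lemmas 3 and 4, iteration $t$ takes time $O(dn\log(t/\delta))$, including $O(n)$ for updating $B$, $C$ and $Q$. Summing over $t\le2k+1$ gives $O(dkn\log(k/\delta))$. □

**REMARK 1.** As in [8], the output-sensitive time bound concerns the executions on which the subroutines succeed. This is unavoidable. If the oracle errs with probability exactly $1/3$, every finite sequence of answers is possible on every input, so the length of the longest execution cannot depend on $k$. If a bound $K\ge k$ is known, stopping after $2K+1$ iterations gives time $O(dKn\log(K/\delta))$ on every execution.

## 5. RELATED WORK

**Skylines with noisy comparisons.** Groz and Milo [8] introduced the problem. They repeatedly extract the lexicographically largest uncovered item, which tests all $n$ items against $C$ for each new skyline item. We borrow from them the nested searches of Lemma 3, and the reduction of a lexicographic comparison to a search for the first differing dimension.

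The closest work is the algorithm SkylineHighDim of [7]. It already separates finding an uncovered $v$ from computing $\mathrm{top}(v)$, as Clarkson [5] does without noise. It tests the items one at a time, so it must guard against up to $n$ false alarms without paying $\log n$ for each item. This is why it needs tests with two error parameters and bounds on their expected cost. Blocks remove that difficulty. The table compares the three proofs.

| | [8] | [7], high dimension | This paper |
|---|---|---|---|
| Noisy primitives | OR, trust-preserving OR and MAX, binary search in a sorted $C$ | asymmetric boosting, asymmetric dominance test, MaxLex | Lemma 1 |
| Unknown $k$ | restarts, squaring the guess | restarts, doubling the guess | no guess |
| Cost of a subroutine | worst case | expected | worst case |

The paper [7] also gives a more involved algorithm with $O(dn\log(dk/\delta))$ expected comparisons, which calls SkylineHighDim, and a lower bound. We do not reprove those results.

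**Noisy maxima and disjunctions.** The bound in Lemma 1 goes back to Feige, Raghavan, Peleg and Upfal [6], who use a knockout tournament with repeated matches. A first-true search as in Lemma 2 is used in [8], where it is credited to Newman [10].

The token game is a stripped-down relative of MaxLex [7], whose counters also move by unequal steps. Related devices include the budgets of Assadi and Wang [1], the gambler's-ruin analysis of Chen and Frazier [4], and the random walk for OR in [2]. In our version the opponents can be chosen arbitrarily, and the loss of one token per duel bounds the running time.

**Blocks and unknown output size.** Pools of about $n/k$ items are familiar from group testing [9]. Here the pool size is tied to the current size of $C$, which replaces Chan's guessing technique [3] as used in [8]. Summable error schedules such as $\delta/(4t^2)$ are standard. Turkalj [11] uses one for quantum Pareto fronts, and also runs Clarkson's scheme with bounded-error subroutines.

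## 6. CONCLUSION AND FUTURE WORK

Both output-sensitive bounds of Groz and Milo follow from a token game and a count of $2k+1$ iterations. The game is played sequentially, and we make no claim about the bounds on comparison rounds that [8] proves separately. It would be interesting to know whether an equally short argument yields the $O(dn\log(dk/\delta))$ comparison bound of [7].

## 7. REFERENCES

[1] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020. arXiv:2004.04666.

[2] S. Ben-David, M. Göös, R. Kothari, and T. Watson. When is amplification necessary for composition in randomized query complexity? arXiv:2006.10957, 2020.

[3] T. M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. *Discrete & Computational Geometry*, 16(4):361–368, 1996.

[4] B. Chen and P. I. Frazier. Dueling bandits with weak regret. In *ICML*, 2017. arXiv:1706.04304.

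[5] K. L. Clarkson. More output-sensitive geometric algorithms. In *FOCS*, 1994.

[6] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5):1001–1018, 1994.

[7] B. Groz, F. Mallmann-Trenn, C. Mathieu, and V. Verdugo. Skyline computation with noisy comparisons. In *IWOCA*, 2020. arXiv:1710.02058. Our description follows the October 2017 version, by the last three authors.

[8] B. Groz and T. Milo. Skyline queries with noisy comparisons. In *PODS*, pages 185–198, 2015.

[9] F. K. Hwang. A method for detecting all defective members in a population by group testing. *J. Amer. Statist. Assoc.*, 67(339):605–608, 1972.

[10] I. Newman. Computing in fault tolerant broadcast networks and noisy decision trees. *Random Struct. Algorithms*, 34(4):478–501, 2009.

[11] I. Turkalj. Output-sensitive quantum query complexity of calculating Pareto fronts in posets. arXiv:2612.47500, 2026.

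## Appendix

### Expected running time

The following is not needed for Theorem 1. We include it because [7] states its bounds in expectation.

**PROPOSITION 1.** *Algorithm 2 has expected running time $O(dkn\log(k/\delta))$.*

PROOF. Let $f$ be the number of iterations in which a call in line 5 or 7 returns a wrong result. Any other iteration that reaches line 7 adds a new skyline item, whatever $C$ contains. So line 7 is executed at most $k+f$ times, and $|C|\le k+f$ throughout. The count of Section 4 then gives at most $2(k+f)+1$ iterations.

The cost bound for an iteration holds on every execution. The total time is therefore

$$O\big(dn(k+f)\log((k+f)/\delta)\big)=O\big(2^f\,dkn\log(k/\delta)\big).$$

Conditionally on the past, iteration $t$ contributes to $f$ with probability at most $2\varepsilon_t$. Hence $\mathbb E[2^f]\le\prod_{t\ge1}(1+2\varepsilon_t)\le e^{\delta}<2$. □
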